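\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{im}

\title{Finite Broadcast Schedules for Prescribed-Time Matrix-Scaled Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks whether the prescribed-time control law of Sunny and Warier can bring a matrix-scaled network to exact consensus with finitely many broadcasts, when only the broadcast instants may be chosen. Their triggering inequality and sampling bound exclude this, and synchronous broadcasting cannot remove a nonreal mode. We show that asynchronous broadcasting can. For single integrators on any connected undirected graph, one finite schedule gives exact consensus before the deadline from every initial state, provided that the state dimension $d$ is at most three, or one scaling matrix has distinct eigenvalues, or the scaling matrices commute. If the entries of a scaled state may be sent separately, the conclusion holds for all definite scaling matrices, and $6(n-1)^2d^2$ broadcast instants after the initial one suffice for $n$ agents. The schedules are designed offline from the network data. In a two-agent example, every successful schedule must let the disagreement grow temporarily.
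\end{abstract}

\section{Introduction}
In scaled consensus, the agents of a network approach states that stand in assigned ratios \cite{roy}. Matrix-scaled consensus (MSC) replaces the ratios by positive or negative definite matrices \cite{trinhconf,trinh}. These matrices need not be symmetric. Rotations and shears are allowed, and they let one protocol generate many formations. They can also give the closed loop nonreal eigenvalues, even on an undirected graph.

Prescribed-time control meets a deadline $T$ by means of a gain that diverges at $T$ \cite{song}. Event-triggered control saves communication by letting agents work with the last values they received \cite{seyboth,nowzari}. Sunny and Warier \cite{sunny} combined the two for MSC. Their sampling period tends to zero at $T$, and they point out that this and the divergent gain obstruct implementation. Similar difficulties are known elsewhere. Threshold triggers that produce finite-time consensus can force events to accumulate \cite{yuchen}; see also the review \cite{bingol}. A trajectory whose speed is at most an integrable gain times its current error cannot arrive exactly \cite{abdelaal}.

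This raises the question whether the difficulty in \cite{sunny} belongs to the control law or only to the triggering rule. Can the same law, with the same messages, finish exactly after finitely many broadcasts?

When the closed-loop spectrum is real, the answer follows from the method of Laplacian step sizes: all agents broadcast together, and the step lengths are the reciprocals of the nonzero eigenvalues \cite{kibangou,hjov}. This is the closest earlier result. It covers symmetric scaling matrices, but no real step length cancels a nonreal eigenvalue. Other exact methods change the algorithm. They redesign the weights or links at each step \cite{koshi,hsj}, run two iterations with designed weights \cite{charalambous}, or compute the limit from stored samples \cite{sundaram}. The finite-time MSC laws in \cite{trinh} are nonlinear and use continuous communication. We know of no earlier result that removes the nonreal modes of a matrix-scaled network exactly through timing alone.

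We prove that a finite schedule, independent of the initial state, exists for every connected undirected network in dimension $d\le3$. In higher dimensions it exists if one scaling matrix has distinct eigenvalues or if the scaling matrices commute (Theorem~\ref{thm:main}). When entries may be broadcast separately, it exists for all definite scaling matrices, with a length bounded in terms of $n$ and $d$ only (Theorem~\ref{thm:entry}). In the schedules, one sender at a time broadcasts repeatedly while the others stay silent. The proofs borrow three ideas: elements of minimal rank in a matrix semigroup \cite{radjavi}, moving a zero of a determinant to the distinguished boundary of a polydisc \cite{doyle}, and treating a rank-one multiplicative control as an additive input \cite{goka}.

Section 2 fixes the model. Section 3 gives the obstructions, the two theorems and their proofs, and comments on implementation. Section 4 states what remains open.

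\section{Problem Statement and Preliminaries}
\textit{Notations:} A real square matrix $B$ is called positive definite if $x^TBx>0$ for all $x\ne0$; symmetry is not assumed. Its eigenvalues then have positive real parts. For a positive or negative definite matrix $S$, $\sgn(S)$ is $1$ or $-1$, respectively, and $|S|=\sgn(S)S$. The algebra of real polynomials in a matrix $D$ is $\R[D]$. We write $\wedge^rX$ for the $r$th exterior power (compound matrix) of $X$, so that $\wedge^r(XY)=(\wedge^rX)(\wedge^rY)$. The identity $\det(I+XY)=\det(I+YX)$ is used without comment.

\textit{Network graph:} The graph $\mathcal G$ is simple, connected and undirected, with nodes $1,\dots,n$, where $n\ge2$. Its neighbor sets are $\N_i$, its Laplacian is $\mathcal L$, and $\bar L=\mathcal L\otimes I_d$. Agent $i$ has a positive or negative definite scaling matrix $S_i\in\R^{d\times d}$. Put
\[
B_i=|S_i|,\qquad A=\operatorname{blkdiag}(B_1,\dots,B_n)\bar L,\qquad \X=\R^{nd}/\ker\bar L,\qquad \nu=\dim\X=(n-1)d .
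\]
A matrix that preserves $\ker\bar L$ and the map it induces on $\X$ are denoted by the same letter. The next fact is contained in \cite{trinhconf}.

\begin{lemma}\label{lem:inv}
The map $A$ is invertible on $\X$.
\end{lemma}
\begin{proof}
If $z=\bar Lq\ne0$, then $q^T\bar LAq=\sum_iz_i^TB_iz_i>0$, so $Aq\notin\ker\bar L$.
\end{proof}

\textit{Problem Statement:} The agents obey $\dot x_i=u_i$ in $\R^d$ and use the law of \cite{sunny},
\begin{equation}\label{eq:law}
u_i(t)=-\frac{\beta}{T-t}\sgn(S_i)\sum_{j\in\N_i}\bigl(\hat q_i(t)-\hat q_j(t)\bigr),\qquad t\in[0,T).
\end{equation}
Here $\beta,T>0$, and $\hat q_i=S_i\hat x_i$ is the last broadcast value of the scaled state $q_i=S_ix_i$. All agents broadcast at $t=0$, and messages arrive without delay. The network is in consensus when $q_1=\dots=q_n$. Since $\sum_i\sgn(S_i)x_i$ is conserved, the common value can only be the virtual consensus point
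\[
x^v=\Bigl(\sum_iB_i^{-1}\Bigr)^{-1}\sum_i\sgn(S_i)x_i(0).
\]
A trajectory \emph{terminates} if it has finitely many broadcasts in $[0,T)$ and tends to consensus as $t\to T$. The problem is to choose the broadcast instants so that every trajectory terminates.

\section{Prescribed-time consensus with finitely many broadcasts}
As in \cite{yucelen,sunny}, we rescale time. With $\tau=\beta\ln(T/(T-t))$, and a prime for $d/d\tau$, the closed loop is
\begin{equation}\label{eq:loop}
q'=-A\hat q,\qquad \tau\in[0,\infty).
\end{equation}
All durations below are measured in $\tau$. Let $z=\bar Lq$ and $\hat z=\bar L\hat q$. After a last broadcast, $z$ is affine in $\tau$. A terminating trajectory therefore has $z=0$ at its last broadcast.

\medskip
\textit{Obstructions:} Three common ways to choose the instants fail, even if the choice depends on the state.

\begin{proposition}\label{prop:no}
A trajectory that starts outside consensus does not terminate in any of the following cases.
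\begin{enumerate}
\item[(i)] All agents always broadcast together, and $q(0)$ has a nonzero component in the generalized eigenspace of a nonreal eigenvalue of $A$.
\item[(ii)] Broadcasts occur only at sampling instants $0=\tau_0<\tau_1<\cdots\to\infty$, and there is $\sigma\in(0,1)$ such that, after the broadcasts at each $\tau_l$ and for all $i$,
\begin{equation}\label{eq:trigger}
\|\hat q_i-q_i\|\le\frac{\sqrt\sigma}{2|\N_i|}\|\hat z_i\|,\qquad
\tau_{l+1}-\tau_l\le\frac{1-\sigma}{4\max_j|\N_j|\,\max_j\|S_j\|}.
\end{equation}
\item[(iii)] $n=d=2$, both scaling matrices act on $\R^2=\mathbb C$ as multiplication by $\lambda=|\lambda|e^{\ii\theta}$ with $0<\theta<\pi/2$, and $q^T\bar Lq$ is nonincreasing.
\end{enumerate}
\end{proposition}

If all agents use the same planar rotation through an angle in $(0,\pi/2)$, the spectral condition in (i) holds for every state outside consensus. The inequalities \eqref{eq:trigger} follow from the triggering inequality and the sampling bound used in the proof of \cite[Theorem 1]{sunny}.

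\begin{proof}
(i) The state at a broadcast is $\prod_j(I-h_jA)q(0)$ with real $h_j$. Each factor is invertible on the generalized eigenspace in question.

(ii) Put $\|w\|_*=\sum_i\|w_i\|$. Then $\|\bar Lw\|_*\le2\sum_i|\N_i|\|w_i\|$. The first inequality in \eqref{eq:trigger} gives $\|\hat z-z\|_*\le\sqrt\sigma\|\hat z\|_*$ at $\tau_l$, and hence $\|\hat z\|_*\le\|z\|_*/(1-\sqrt\sigma)$ there. The second gives
\[
\|z(\tau_{l+1})-z(\tau_l)\|_*\le\frac{1-\sigma}2\|\hat z(\tau_l)\|_*\le\frac{1+\sqrt\sigma}2\|z(\tau_l)\|_* .
\]
Thus $z(\tau_l)\ne0$ for every $l$.

(iii) Let $w=q_1-q_2$, and let $b_j\le\tau$ be the latest broadcast instant of agent $j$. Since $q_1+q_2$ is constant,
\begin{equation}\label{eq:two}
w'=-\lambda\bigl(w(b_1)+w(b_2)\bigr).
\end{equation}
Suppose that $w$ has a first zero. Before it, write $w=|w|e^{-\ii\phi}$ with $\phi$ continuous, and put $r_j=|w(b_j)|/|w|$ and $\alpha_j=\theta+\phi(\tau)-\phi(b_j)$. Between broadcasts,
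\[
\phi'=|\lambda|\sum_jr_j\sin\alpha_j,\qquad (\ln|w|)'=-|\lambda|\sum_jr_j\cos\alpha_j\le0 .
\]
While both $\alpha_j$ lie in $[\theta,\pi)$, they increase between broadcasts, and a broadcast by $j$ resets $\alpha_j$ to $\theta$. Consider a first time at which one of them reaches $\pi$, as a left limit. The older sample then has angle $\pi$, and its $r_j$ is at least that of the other sample. So $\sum_jr_j\cos\alpha_j<0$ just before this time, which is impossible. Hence $\phi'>0$ up to the first zero. But $w$ reaches zero along a straight segment, on which $\phi$ is constant.
\end{proof}

\textit{Example:} In case (iii), drop the monotonicity requirement and take $\lambda=1+\ii$. Let agent 1 alone broadcast at $\tau=\frac12,1,2,3$, and let both agents broadcast at $\tau=4$. By \eqref{eq:two}, the values of $w/w(0)$ at these five instants are
\[
-\ii,\qquad -1-\ii,\qquad -2,\qquad -1+\ii,\qquad 0 .
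\]
So every trajectory terminates. By Proposition~\ref{prop:no}, both the asynchrony and a temporary growth of $|w|$ are necessary.

\medskip
\textit{Main results:} A \emph{channel} is a group of coordinates of $q$ that are sent together. With \emph{vector broadcasts}, as in \cite{sunny}, the channels are the $n$ vectors $q_i$. With \emph{entrywise broadcasts}, they are the $nd$ entries of $q$, and each entry of $\hat q$ holds its own last broadcast value.

A \emph{schedule} is a finite list of instructions of the form ``wait for a duration $h_j\ge0$, then let a given set of channels broadcast'', where the last set contains all channels. It starts and ends with $\hat q=q$. Its transition matrix is polynomial in the durations and fixes $\ker\bar L$ pointwise. The maps that schedules induce on $\X$ form a semigroup $\Sigma$ containing $I$. A schedule is \emph{deadbeat} if it induces the zero map.

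A deadbeat schedule of total duration $\tau^*$ solves the problem for all $\beta,T>0$ and all initial states. It gives
\begin{equation}\label{eq:finish}
S_ix_i(t)=x^v,\quad u_i(t)=0\qquad\text{for } t^*\le t<T,\qquad t^*=T(1-e^{-\tau^*/\beta}).
\end{equation}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:law} on a connected undirected graph, with definite scaling matrices and vector broadcasts. A deadbeat schedule exists if at least one of the following holds:
\begin{enumerate}
\item[(a)] $d\le3$;
\item[(b)] some $S_i$ has $d$ distinct complex eigenvalues;
\item[(c)] $S_1,\dots,S_n$ commute pairwise.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:entry}
Consider \eqref{eq:law} on a connected undirected graph, with arbitrary definite scaling matrices and entrywise broadcasts. There is a deadbeat schedule with at most $6(n-1)^2d^2$ broadcast instants after $t=0$.
\end{theorem}

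Condition (b) concerns a single agent and holds for almost every choice of its matrix.

\medskip
\textit{Bursts:} Let $E_k$ consist of the columns of $I_{nd}$ that belong to channel $k$, and put $D_k=E_k^TAE_k$. For vector broadcasts, $D_k=|\N_k|B_k$. For entrywise broadcasts, $D_k$ is a positive number. For $s\in\R$ and $c\in\R[D_k]$, define
\[
\Theta_k(s,c)=I-sA+AE_kcE_k^TA,\qquad J_k(c)=I-E_kcE_k^TA .
\]
These maps are related by
\begin{equation}\label{eq:limit}
-\varepsilon\,\Theta_k(1/\varepsilon,c/\varepsilon)=AJ_k(c)-\varepsilon I .
\end{equation}
A \emph{burst} of channel $k$ is a schedule in which only $k$ broadcasts before the last instant. For a square matrix $D$, let
\[
\T(D)=\Bigl\{\Bigl(\sum_{j=1}^mh_j,\ \prod_{j=1}^m(I-h_jD)\Bigr):m\ge1,\ h_j\ge0\Bigr\}\subset\R\times\R[D].
\]
This set is closed under the product $(s,g)(\tilde s,\tilde g)=(s+\tilde s,g\tilde g)$.

\begin{lemma}\label{lem:burst}
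A burst of channel $k$ whose durations give the pair $(s,g)\in\T(D_k)$ has transition matrix $\Theta_k(s,c)$, where
\begin{equation}\label{eq:c}
c=c(s,g)=D_k^{-2}(g-I+sD_k).
\end{equation}
For every invertible $D$, the set $\T(D)$ has nonempty interior in $\R\times\R[D]$.
\end{lemma}
\begin{proof}
Let $w_j$ be the value of $E_k^TA\hat q$ on the $j$th interval. A broadcast of $k$ at the end of this interval changes $E_k^T\hat q$ by $-h_jw_j$. Thus $w_{j+1}=(I-h_jD_k)w_j$, and $\hat q=q(0)+E_kD_k^{-1}(w_j-w_1)$ on the $j$th interval. Telescoping gives $\sum_jh_jw_j=D_k^{-1}(I-g)w_1$. Hence
\[
\int_0^s\hat q\,d\tau=s\,q(0)-E_kcw_1,\qquad w_1=E_k^TAq(0),
\]
and \eqref{eq:loop} gives the formula.

For the second claim, take $m=1+\dim\R[D]$, and let $\pi_1,\dots,\pi_m$ be the elementary symmetric functions of $h_1,\dots,h_m$. They are local coordinates near any list of distinct positive durations. Moreover,
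\[
s=\pi_1,\qquad D^{-2}(g-I+sD)=\sum_{j=2}^m\pi_j(-D)^{j-2},
\]
and $I,D,\dots,D^{m-2}$ is a basis of $\R[D]$.
\end{proof}

At fixed $s$, a burst is affine in $g$, but $g$ cannot be chosen freely. For example, if $D$ has the eigenvalues $1$ and $e^{\pm\ii\theta}$, then $|1-h|\le|1-he^{\ii\theta}|$ for all $h\ge0$, and this orders the moduli of the eigenvalues of $g$. The next lemma shows that such constraints do not prevent a determinant from vanishing.

\begin{lemma}\label{lem:zero}
Let $D$ be a real matrix whose eigenvalues have positive real parts. Assume that $D$ has distinct eigenvalues or is a nondiagonalizable $2\times2$ matrix. Let
\[
F(s,g)=\det(M_0+sM_1+XgY),
\]
where $M_0,M_1,X,Y$ are real matrices. If $F(\cdot,0)$ is not the zero polynomial and $F$ has no zero on $\T(D)$, then $F(s,g)=F(s,0)$ for all $s\in\R$ and $g\in\R[D]$.
\end{lemma}
\begin{proof}
For large $s$ we have
\begin{equation}\label{eq:N}
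F(s,g)=F(s,0)\det(I+gN(s)),\qquad N(s)=Y(M_0+sM_1)^{-1}X,
\end{equation}
and $N$ is rational. Suppose first that the eigenvalues are distinct. Let $\mu_1,\dots,\mu_p$ be those with nonnegative imaginary part. Put $\K_a=\R$ if $\mu_a$ is real and $\K_a=\mathbb C$ otherwise. After a real change of basis, $\R[D]=\prod_a\K_a$ acts on $\bigoplus_a\K_a$ by coordinatewise multiplication, and $D=(\mu_1,\dots,\mu_p)$.

\emph{Step 1: $\T(D)$ contains tori ranging from exponentially small to exponentially large.} Call $(s,y)\in\R\times\R^p$ \emph{full} if $(s,g)\in\T(D)$ whenever $|g_a|=e^{y_a}$ for all $a$. For $h>0$ not the reciprocal of an eigenvalue, put
\[
\eta(h)=(h,\ln|1-h\mu_1|,\dots,\ln|1-h\mu_p|).
\]
Adding $\eta(h)$ to a full point gives a full point.

By Lemma~\ref{lem:burst}, $\T(D)$ contains a neighborhood of some $(s_1,g^1)$ with $g^1$ invertible. Taking $m$-fold products shows that, for a fixed $\delta>0$, it contains all pairs
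\[
\bigl(ms_1+\xi_0,\ (g^1)^me^{\xi}\bigr),\qquad \xi_0\in\R,\quad \xi_a\in\K_a,\quad |\xi_0|,|\xi_a|<m\delta .
\]
For large $m$, these pairs realize an arbitrarily large ball of points $(s,y)$, with all phases in the complex coordinates and one sign pattern in the real coordinates. One more duration $h$ reverses exactly the signs of those real coordinates with $\mu_a>1/h$. The real eigenvalues are distinct and positive, so every sign pattern can be obtained at the cost of a shift of $(s,y)$ bounded independently of $m$. Hence the full points contain arbitrarily large balls.

Choose $h_-$ so small and $h_+$ so large that $0<|1-h_-\mu_a|<1<|1-h_+\mu_a|$ for all $a$. Let $\eta_0$ be the center of a ball of full points with radius greater than $\|\eta(h_-)\|+\|\eta(h_+)\|$. Separating integer and fractional parts shows that $\eta_0+\alpha_-\eta(h_-)+\alpha_+\eta(h_+)$ is full for all real $\alpha_\pm\ge0$. Intersect this cone with a level set of $s$. We obtain $\kappa>0$ and, for each large $s$, a segment $[y^-,y^+]\subset\R^p$ such that
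\begin{equation}\label{eq:segment}
(s,y)\text{ is full for all }y\in[y^-,y^+],\qquad y_a^-\le-\kappa s,\quad y_a^+\ge\kappa s\quad\text{for all }a .
\end{equation}

\emph{Step 2: zeros in one coordinate.} Single out an index $a$, and write $g=(\zeta,\tilde g)$ with $\zeta=g_a$. If $F(s,\zeta_*,\tilde g)\ne0$, then
\[
F(s,\zeta,\tilde g)=F(s,\zeta_*,\tilde g)\,\det\nolimits_{\R}\bigl(I+(\zeta-\zeta_*)N_a\bigr).
\]
Here $N_a=N_a(s,\tilde g)$ is a real-linear map of $\K_a$, defined as in \eqref{eq:N}. It is rational in $(s,\tilde g)$ and continuous where $F(s,\zeta_*,\tilde g)\neq0$. Since $\K_a$ is a field, the zeros in $\zeta$ are exactly the points
\begin{equation}\label{eq:root}
\zeta=\zeta_*-\frac{v}{N_av},\qquad v\in\K_a,\quad N_av\ne0 .
\end{equation}
Keeping $v$ fixed shows that each such zero persists, and moves continuously, under small changes of $\tilde g$.

\emph{Step 3: a large polydisc contains no zero.} Fix a large $s$, and put $\Delta(y)=\{g:|g_a|\le e^{y_a}\text{ for all }a\}$. By \eqref{eq:N} and \eqref{eq:segment}, $F(s,\cdot)$ has no zero in $\Delta(y^-)$. Suppose that it has one in $\Delta(y^+)$. By compactness, there is a first point $y$ of the segment for which $\Delta(y)$ contains a zero. All radii increase strictly along the segment, so the interior of $\Delta(y)$ contains no zero.

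Choose a zero $g\in\Delta(y)$ with as many indices $a$ as possible satisfying $|g_a|=e^{y_a}$. Suppose that $|g_a|<e^{y_a}$ for some $a$. If $F(s,\cdot,\tilde g)$ vanishes identically, we can move $g_a$ to the boundary, contrary to the choice of $g$. Otherwise, replace $\tilde g$ by $(1-\varepsilon)\tilde g$ with small $\varepsilon>0$. Step 2 then gives a zero in the interior of $\Delta(y)$, which is also impossible. Thus $|g_a|=e^{y_a}$ for all $a$. Then $(s,g)\in\T(D)$, contradicting the hypothesis. So $\Delta(y^+)$ contains no zero.

\emph{Step 4: $F$ does not depend on $g$.} Suppose that it depends on $g_a$. For a generic fixed $\tilde g$, the polynomial $F(s,\zeta,\tilde g)$ depends on $\zeta$, and $F(\cdot,0,\tilde g)$ is not the zero polynomial. Apply Step 2 with $\zeta_*=0$. For some fixed $v$, the rational function $N_a(s,\tilde g)v$ is not identically zero. The zero \eqref{eq:root} then grows at most polynomially in $s$. For large $s$, this gives a zero in $\Delta(y^+)$, contradicting Step 3.

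\emph{Step 5: the nondiagonalizable case.} Take a basis in which $D=\mu I+\rho$, with $\rho=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. By Step 1 for the number $\mu$, every nonzero real rational function $\zeta(s)$ satisfies $(s,\zeta(s))\in\T(\mu)$ for large $s$. Appending the duration $1/\mu$ gives $(s+1/\mu,-\zeta(s)\rho/\mu)\in\T(D)$. Since $\det(I+w\rho N)=1+wN_{21}$, the absence of zeros forces $N_{21}=0$ identically. Then
\[
\det(I+gN)=(1+\zeta N_{11})(1+\zeta N_{22}),
\]
where $\zeta$ is the diagonal entry of $g$. If $N_{jj}$ were not identically zero, the choice $\zeta(s)=-1/N_{jj}(s)$ would give a zero on $\T(D)$. So the determinant equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction.} Suppose that the $B_i$ have a common invariant subspace other than $0$ and $\R^d$. In a suitable orthonormal basis they are block upper triangular, with positive definite diagonal blocks $B_i'$ and $B_i''$. Every transition map is then block upper triangular, and its diagonal blocks are the transition maps of the two smaller networks. A deadbeat schedule for $(B_i'')$, followed by one for $(B_i')$, is deadbeat for $(B_i)$.

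Conditions (a) and (c) pass to the diagonal blocks. In these cases we may therefore assume, by induction, that no such subspace exists. Under (c) this forces $d\le2$, because the real and imaginary parts of a common complex eigenvector span an invariant subspace. If $d\ge2$, it also forces some $B_k$ not to be a multiple of $I$. We are left with an agent $k$ for which one of the following holds:
\begin{enumerate}
\item[(I)] $D=D_k$ satisfies the assumption of Lemma~\ref{lem:zero};
\item[(II)] $d=3$, the $B_i$ have no nontrivial common invariant subspace, and $D=D_k$ has a repeated eigenvalue but is not a multiple of $I$.
\end{enumerate}

\emph{Step 2: a determinant that never vanishes.} Suppose that $0\notin\Sigma$. Take $\Phi_0\in\Sigma$ of minimal rank $r\ge1$. Write $\Phi_0=GH$, with $G:\R^r\to\X$ injective and $H:\X\to\R^r$ surjective, and put
\[
f(X)=\det(HXG).
\]
For $\Phi\in\Sigma$, the map $\Phi_0\Phi\Phi_0=G(H\Phi G)H$ has rank $r$. Hence $f$ has no zero on $\Sigma$.

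The linear span $\mathfrak A$ of $\{\wedge^r\Phi:\Phi\in\Sigma\}$ is a finite-dimensional algebra containing the identity. Let $\M$ be the set of linear maps $X$ of $\X$ with $\wedge^rX\in\mathfrak A$. It is closed under products, scalar multiples and limits. By the Cayley--Hamilton theorem, it contains the inverse of each of its invertible elements. By Lemma~\ref{lem:burst}, the polynomial map $\wedge^r\Theta_j(s,c)$ takes values in $\mathfrak A$ on an open set, and therefore everywhere. Letting $\varepsilon\to0$ in \eqref{eq:limit} and using Lemma~\ref{lem:inv}, we obtain
\[
\Theta_j(s,c),\ A,\ A^{-1},\ J_j(c)\in\M\qquad\text{for all } j,\ s\in\R,\ c\in\R[D_j].
\]

For $X,X'\in\M$, write $X\sim X'$ if
\[
f(\Phi_1X\Phi_2)=f(\Phi_1X'\Phi_2)\qquad\text{for all }\Phi_1,\Phi_2\in\Sigma .
\]
Since $f(X)$ is linear in $\wedge^rX$, this equality extends to all $\Phi_1,\Phi_2\in\M$. So $\sim$ is an equivalence relation that respects products and limits in $\M$. Also $0\not\sim I$, because $f(0)=0\ne f(I)$.

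\emph{Step 3: inserting a burst.} For $\Phi_1,\Phi_2\in\Sigma$, put
\[
F(s,g)=f\bigl(\Phi_1\,\Theta_k(s,c(s,g))\,\Phi_2\bigr).
\]
By \eqref{eq:c}, $F$ has the form required in Lemma~\ref{lem:zero}, and it has no zero on $\T(D)$. We claim that every pair $(\Phi_1,\Phi_2)$ is a limit of pairs in $\Sigma\times\Sigma$ for which $F(0,0)\ne0$.

We have $F(0,0)=f(\Phi_1K\Phi_2)$ with $K=I-AE_kD^{-2}E_k^TA\in\M$. Since $E_k^TA^2E_k=D^2+B_k\sum_{j\in\N_k}B_j$,
\[
\det K=\det\bigl(I_d-E_k^TA^2E_kD^{-2}\bigr)=\det\Bigl(-B_k\Bigl(\sum_{j\in\N_k}B_j\Bigr)D^{-2}\Bigr)\ne0 .
\]
The last step holds because a nonempty sum of positive definite matrices is invertible. Thus $K^{-1}\in\M$ and $f(KK^{-1})\ne0$. By linearity, $f(K\Phi_*)\ne0$ for some $\Phi_*\in\Sigma$.

Fix schedules for $\Phi_1,\Phi_2,\Phi_*$, and let a superscript $[\omega]$ mean that all durations are multiplied by $\omega$. The pairs
\[
\bigl(\Phi_1^{[\omega]},\ \Phi_2^{[\omega]}\Phi_*^{[1-\omega]}\bigr),\qquad 0\le\omega\le1,
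\]
form a polynomial path in $\Sigma\times\Sigma$ from $(I,\Phi_*)$ to $(\Phi_1,\Phi_2)$. Along it, $F(0,0)$ is a polynomial in $\omega$ that is nonzero at $\omega=0$. This proves the claim.

\emph{Step 4: case (I).} By Lemma~\ref{lem:zero}, Step 3 and continuity, $F$ is independent of $g$ for every pair $(\Phi_1,\Phi_2)$. Hence $\Theta_k(s,c)\sim\Theta_k(s,0)$ for all $s$ and $c$. Equation \eqref{eq:limit} gives $AJ_k(c)\sim A$, and so $J_k(c)\sim I$.

Write $\X=\X_0\otimes\R^d$, where $\X_0=\R^n/\im(1_n)$ carries the inner product $y^T\mathcal L\tilde y$. Let $e_j$ be the $j$th coordinate vector of $\R^n$. For real $\gamma$,
\[
J_j(\gamma D_j^{-1})=\Bigl(I-\frac{\gamma}{|\N_j|}e_je_j^T\mathcal L\Bigr)\otimes I_d .
\]
On $\X_0$, the first factor is the orthogonal projection $P_j$ onto $e_j^\perp$ when $\gamma=1$. It is the reflection $R_j$ in that hyperplane when $\gamma=2$. For neighbors $i$ and $j$ we have $R_je_i=e_i+2e_j/|\N_j|$. Since the graph is connected, the orbit of $e_k$ under the group generated by the $R_j$ spans $\X_0$.

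Choose $U_1,\dots,U_{n-1}$ in this group so that the vectors $U_je_k$ form a basis, and put $P=\prod_jU_jP_kU_j^{-1}$. From $P_k\otimes I_d\sim I$ we get $P\otimes I_d\sim I$. But $P$ is a product of orthogonal projections whose ranges meet only in $0$, so $\|P\|<1$. Taking powers and a limit gives $0\sim I$, a contradiction.

\emph{Step 5: case (II).} We first show that $r<\nu$. A burst with two durations $s,h$ has transition map $\Phi=I-(s+h)A+shAE_kE_k^TA$. As $s\to\infty$,
\[
\det(-\Phi/s)\to\det A\cdot\det(I_3-hD),
\]
where the first two determinants are taken on $\X$. The limit has opposite signs at $h=0$ and at large $h$. So some burst is singular, and $r<\nu$. The projection $Q=G(HG)^{-1}H$ is therefore neither $0$ nor $I$.

A real $3\times3$ matrix with a repeated eigenvalue has real spectrum. Some product $\rho=\prod_j(I-D/\mu_j)$, with eigenvalues $\mu_j>0$ of $D$, has rank one. Indeed, one factor suffices if $D$ has a two-dimensional eigenspace. Otherwise, take two of the three linear factors of the characteristic polynomial. Since $\rho$ commutes with $D$, we have $D\rho=\mu\rho$ for an eigenvalue $\mu$. With $s_0=\sum_j1/\mu_j$, it follows that $(s+s_0,\zeta\rho)\in\T(D)$ whenever $(s,\zeta)\in\T(\mu)$.

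Because $\rho$ has rank one, Lemma~\ref{lem:zero} for the number $\mu$ applies to $F(s+s_0,\zeta\rho)$ whenever $F(0,0)\ne0$. Step 3 and continuity give $F(0,\zeta\rho)=F(0,0)$ for every pair $(\Phi_1,\Phi_2)$. After multiplication by $K^{-1}$, this reads
\[
I+\zeta a\ell\sim I\quad\text{for all }\zeta\in\R,\qquad a\ell=K^{-1}AE_kD^{-2}\rho E_k^TA .
\]
Here $a\in\X$ is a vector and $\ell$ is a linear functional. Both are nonzero, because $E_k:\R^d\to\X$ is injective and $E_k^TA:\X\to\R^d$ is surjective.

Let $\Gamma\subset\M$ consist of all products of invertible maps $J_j(c)$. It is a group, since $J_j(c)^{-1}=J_j(-c(I-cD_j)^{-1})$. For $U_1,U_2\in\Gamma$, put $a_j=U_ja$ and $\ell_j=\ell U_j^{-1}$. Then $(I+\zeta_1a_1\ell_1)(I+\zeta_2a_2\ell_2)\sim I$. Expand the value of $f$ at this product, using $f(I+X)=f(I)\det(I+XQ)$. The coefficient of $\zeta_1$ gives $\ell_1Qa_1=0$. The coefficient of $\zeta_1\zeta_2$ then gives
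\begin{equation}\label{eq:product}
\bigl(\ell U_2^{-1}QU_1a\bigr)\bigl(\ell U_1^{-1}(I-Q)U_2a\bigr)=0\qquad\text{for all }U_1,U_2\in\Gamma .
\end{equation}

The group $\Gamma$ acts irreducibly on $\X$. To see this, let $Z\ne0$ be an invariant subspace, and put $Z_j=\{w\in\R^d:E_jw\in Z\}$. The subspace $Z$ is invariant under every $E_jcE_j^TA$, so some $Z_j$ is nonzero. Since $E_i^TAE_j=\mathcal L_{ij}B_i$, we have $\R[B_i]Z_j\subset Z_i$ whenever $i=j$ or $i\in\N_j$. Hence the $Z_j$ coincide and are invariant under all $B_i$. They must equal $\R^d$, so $Z=\X$.

Consequently, the vectors $Ua$ span $\X$, and the functionals $\ell U^{-1}$ span its dual. Each factor in \eqref{eq:product} is therefore nonzero at some pair. Call these pairs $(U_1,U_2)$ and $(\tilde U_1,\tilde U_2)$. Join them by the curve $(U_1^{[\omega]}\tilde U_1^{[1-\omega]},U_2^{[\omega]}\tilde U_2^{[1-\omega]})$, where $[\omega]$ now multiplies every parameter $c$ by $\omega$. The curve lies in $\Gamma\times\Gamma$ for all but finitely many $\omega$. Along it, both factors are nonzero rational functions of $\omega$. Their product cannot vanish identically, which contradicts \eqref{eq:product}.

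Both cases are impossible, so $0\in\Sigma$.
\end{proof}

With entrywise broadcasts, the parameter $c$ is a real number and can be used directly for steering.

\begin{proof}[Proof of Theorem~\ref{thm:entry}]
Regard the column $E_k$ as a vector in $\X$ and the row $\ell_k=E_k^TA$ as a functional on $\X$. Then
\[
Av=\sum_k\ell_k(v)E_k,\qquad \ell_k(E_k)=D_k>0 .
\]
We show that every nonzero $v\in\X$ is sent to $0$ by at most $2\nu$ bursts with three durations each. This suffices: applying the statement to a nonzero vector in the image of the current transition map lowers the rank. At most $\nu$ repetitions then give a deadbeat schedule with at most $6\nu^2$ instants.

Consider first the additive system
\begin{equation}\label{eq:add}
v_j=A(v_{j-1}-\xi_jE_{k_j}),\qquad v_0=v,\quad \xi_j\in\R .
\end{equation}
If $\ell_{k_j}(v_{j-1})\ne0$, its $j$th step is $v_j=AJ_{k_j}(\gamma_j)v_{j-1}$ with $\gamma_j=\xi_j/\ell_{k_j}(v_{j-1})$.

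\emph{Step 1: the forward part.} Define affine subspaces, starting from $Y_0=\{v\}$. Suppose that some $\ell_k$ does not vanish identically on $Y_{j-1}$, while $E_k$ is not in the direction space of $Y_{j-1}$. Then set $k_j=k$ and $Y_j=A(Y_{j-1}+\R E_k)$. Each step raises the dimension by one, so the process stops at some $Y=Y_p$ with $p\le\nu$.

Let $Y^\circ$ be the direction space of $Y$, and let $\mathcal I$ be the set of $k$ for which $\ell_k$ does not vanish identically on $Y$. Then
\[
AY\subset\operatorname{span}\{E_k:k\in\mathcal I\}\subset Y^\circ .
\]
Since $A$ is invertible, comparing dimensions shows that both inclusions are equalities. Hence $0\in Y$ and
\[
Y=AY=\operatorname{span}\{E_k:k\in\mathcal I\}.
\]
Going backward through the construction shows that $v$ and $E_{k_1},\dots,E_{k_p}$ lie in $Y$. The map $(\xi_1,\dots,\xi_p)\mapsto v_p$ is an affine bijection onto $Y$. For each $j\le p$, $\ell_{k_j}(v_{j-1})$ is a nonzero affine function of these inputs.

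\emph{Step 2: the backward part.} For each $j$, the vectors $A^{1-j}E_k$ with $k\in\mathcal I$ span $Y$. We can therefore choose $k_{p+1},\dots,k_{2p}\in\mathcal I$ successively so that the vectors $A^{1-j}E_{k_{p+j}}$, $1\le j\le p$, form a basis of $Y$. Solving \eqref{eq:add} backward from $v_{2p}=0$ gives
\[
v_p=\sum_{j=1}^p\xi_{p+j}A^{1-j}E_{k_{p+j}},
\]
which is again a bijection onto $Y$. In this backward solution, $\ell_{k_j}(v_{j-1})$ is a nonzero linear function of the inputs for each $j>p$, because the coefficient of $\xi_j$ is $D_{k_j}$.

Now choose $v_p\in Y$ outside finitely many proper affine subspaces. The two parts join to form a trajectory from $v$ to $0$ on which every $\ell_{k_j}(v_{j-1})$ is nonzero.

\emph{Step 3: realization by bursts.} The polynomial map
\[
\Psi(\gamma,\varepsilon)=\bigl(AJ_{k_{2p}}(\gamma_{2p})-\varepsilon I\bigr)\cdots\bigl(AJ_{k_1}(\gamma_1)-\varepsilon I\bigr)v
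\]
takes values in $Y$, and Step 2 gives a zero $(\gamma^0,0)$. Its derivative there with respect to $(\gamma_{p+1},\dots,\gamma_{2p})$ is an isomorphism onto $Y$. Indeed, at fixed $v_p$, the change from these variables to $(\xi_{p+1},\dots,\xi_{2p})$ has a triangular Jacobian with nonzero diagonal, and the latter inputs determine $v_{2p}\in Y$ through an affine bijection. The implicit function theorem gives $\gamma(\varepsilon)\to\gamma^0$ with $\Psi(\gamma(\varepsilon),\varepsilon)=0$ for small $\varepsilon>0$. By \eqref{eq:limit}, the product of the maps $\Theta_{k_j}(s,s\gamma_j(\varepsilon))$, with $s=1/\varepsilon$, sends $v$ to $0$.

It remains to check that these maps are bursts. For three durations with sum $s$, \eqref{eq:c} gives
\[
c=h_1h_2+h_1h_3+h_2h_3-D_kh_1h_2h_3 .
\]
This equals $s^2/4$ at $(s/2,s/2,0)$ and $s^2/3-D_ks^3/27$ at $(s/3,s/3,s/3)$. The $\gamma_j(\varepsilon)$ are bounded, so for large $s$ the intermediate value theorem gives nonnegative durations with $c=s\gamma_j(\varepsilon)$.
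\end{proof}

By \eqref{eq:finish}, a deadbeat schedule uses the gain only on $[0,t^*]$, where it is bounded, and its distinct broadcast instants have a positive minimum spacing. The same schedule, run with the constant gain $\tau^*/T$, reaches consensus by time $T$. This is consistent with \cite{abdelaal}, because the held input does not shrink with the current disagreement on the final approach.

These are feasibility results. The design uses the graph and all scaling matrices, and the agents need a common clock. We have not bounded $\tau^*$ or the size of the transient, and Theorem~\ref{thm:main} gives no bound on the number of broadcasts. Exact arrival also requires exact data. Errors of small size $\delta$ in the durations or in the scaling matrices leave a transition map of norm $O(\delta)$ on $\X$, with a constant that depends on the schedule. Repeating the perturbed schedule then still gives convergence as $t\to T$.

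\section{Conclusion}
On connected undirected graphs, the prescribed-time matrix-scaled law can reach exact consensus with finitely many asynchronous broadcasts, at instants that do not depend on the initial state. We proved this for vector broadcasts when $d\le3$, when one scaling matrix has distinct eigenvalues, or when the matrices commute. For entrywise broadcasts we proved it for all definite scaling matrices. The vector case remains open in general for $d\ge4$ when the matrices do not commute and each has a repeated eigenvalue. It is also open how few vector broadcasts, and how small a transient, a deadbeat schedule can have.

\end{document}
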